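\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\nn}[1]{[\![#1]\!]}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title[EKI under arbitrary measurement schedules]{Ensemble Kalman inversion under arbitrary measurement schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dynamic ensemble Kalman inversion (DEKI) estimates a fixed parameter from noisy linear observations whose operator changes at every step. Its existing theory requires the operators to have a long-time average. We drop this requirement and ask which sets of sensors can safely be used in any order. The answer is: exactly those with finitely many directions. For such a set, and under any adaptive schedule, the particles converge to the ground truth if and only if the smallest eigenvalue $\lambda$ of the information matrix diverges. Every other set admits a deterministic schedule with $\lambda\to\infty$ for which the ensemble mean is almost surely unbounded, although it converges when the same data are reordered. We show that the worst mean square error over deterministic schedules is of exact order $\log(2\lambda/\delta)/\lambda$, where $\delta$ is the $\delta$-distance of the sensors known from linear programming. Finally, we compute the limit law for a slowly drifting sensor, for which least squares is consistent and DEKI is not.
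\end{abstract}
\maketitle

\section{Introduction}

This article concerns inverse problems in which the unknown is fixed but the way it is observed keeps changing. An instrument may be moved, or an experimenter may decide where to measure next after seeing the data. Weissmann, Chada and Tong \cite{WCT} adapted ensemble Kalman inversion to this setting and called the result dynamic EKI (DEKI). They obtain rates for a Tikhonov-regularized loss when the observation operators are i.i.d., ergodic or periodic, and they leave convergence to the ground truth open. In their three data models the operators average out, so the order of the measurements is a secondary effect. Our question is whether the order can decide between convergence and divergence, and for which sensors it cannot.

\subsection{Preliminaries}
Ensemble Kalman inversion (EKI) \cite{ILS} moves a set of particles along the gradient of the data misfit, preconditioned by their sample covariance. For a static linear operator its deterministic dynamics is well understood \cite{SS,BW,QB}. In particular, Bungert and Wacker \cite{BW} solve the continuous-time equations by a time-independent diagonalization, which is not available once the operator changes. Hanu, Latz and Schillings \cite{HLS} prove convergence of regularized EKI when a Markov process switches between finitely many operators. To our knowledge, no convergence theory for DEKI covers operators without an averaging property.

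The natural benchmark is least squares, which ignores the order of the data. Let $\lambda_t$ be the smallest eigenvalue of the information matrix. For scalar observations and a deterministic design, least squares has mean square error $O(1/\lambda_t)$ whatever the sensors are, and it is strongly consistent once $\lambda_t\to\infty$ \cite{LRW}. For adaptive designs, Lai and Wei \cite{LW} require that the logarithm of the largest eigenvalue be $o(\lambda_t)$, and Pronzato \cite{P} gives weaker conditions on finite design spaces. We will see that DEKI meets an obstruction of Lai--Wei type already for deterministic designs.

\subsection{Problem formulation}
Let $d\ge2$. We wish to recover $z_\ast\in\R^d$ from
\begin{equation}\label{eq:model}
u_t=S_tz_\ast+w_t\in\R^p,\qquad w_t\sim\mathcal N(0,\Gamma),\quad \Gamma\succ0,\quad t\ge1 .
\end{equation}
The rows of $S_t$ are taken, with repetition allowed, from a set $\D\subset\R^d\setminus\{0\}$ that spans $\R^d$. We call $\D$ the \emph{dictionary}, its elements \emph{sensors}, and $(S_t)$ the \emph{schedule}. Put
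\[
A_t=S_t^\top S_t,\qquad V_t=\sum_{s\le t}A_s,\qquad \lambda_t=\lambda_{\min}(V_t).
\]
A \emph{direction} of $\D$ is a line spanned by a sensor. A \emph{flat} is a subspace spanned by a set of sensors; this includes $\{0\}$ and $\R^d$. Define
\[
\delta=\inf\Big\{\frac{\dist(a,F)}{|a|}:\ F\text{ a flat},\ a\in\D\setminus F\Big\}\in[0,1].
\]
This is the $\delta$-distance of Brunsch and R\"oglin \cite{BR}. It is positive exactly when $\D$ has finitely many directions. Indeed, in that case the infimum runs over finitely many positive numbers, and otherwise there are distinct directions at arbitrarily small angles.

\begin{example}[Darcy flow]\label{ex:darcy}
As in \cite{WCT}, consider recovering the source $f$ in $-\nabla\cdot(K\nabla \mathsf p)=f$ on $D=(0,1)^2$ from point values of $\mathsf p$. We take zero boundary values and $\log K\in L^\infty(D)$. Let $f=\sum_{i\le d}z_if_i$ with linearly independent $f_i\in L^\infty(D)$ and $f_1\ge0$, and let $\mathsf p_i$ be the pressure generated by $f_i$. The sensor at $x$ is $a(x)=(\mathsf p_1(x),\dots,\mathsf p_d(x))^\top$. This map is bounded and continuous, its values span $\R^d$, and $\mathsf p_1>0$ by the maximum principle. Since $D$ is connected, $a/|a|$ takes infinitely many values. Thus $\delta=0$ if measurements can be made anywhere in $D$, and $\delta>0$ for any finite set of sites that determines $z$.
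\end{example}

\subsection{Model assumptions}
We make no assumption on the long-time behavior of the schedule.

\begin{assumption}[schedule]\label{ass:1}
There is a filtration $(\F_t)$ such that $S_t$ is $\F_{t-1}$-measurable, while $w_t$ is $\F_t$-measurable and independent of $\F_{t-1}$.
\end{assumption}

\begin{assumption}[initialization]\label{ass:2}
The initial ensemble is deterministic with sample covariance $C_0\succ0$. The step size $h>0$ satisfies $2hp\|C_0\|\,|a|^2\le1$ for all $a\in\D$.
\end{assumption}

Both assumptions are in force throughout. We write $\lesssim,\gtrsim,\asymp$ for bounds up to positive constants, also denoted by $c$, which depend only on $d,h,\Gamma,C_0$ and the initial error of the mean. \emph{These constants do not depend on the dictionary or the schedule.}

\subsection{Our contributions}
\begin{itemize}
\item We determine, up to constants and for every dictionary, the worst mean square error of DEKI over all deterministic schedules.
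\item We prove that DEKI recovers $z_\ast$ under every schedule with $\lambda_t\to\infty$ if and only if the dictionary has finitely many directions. The positive half allows adaptive schedules and arbitrarily slow growth of $\lambda_t$.
\item We find the limit law of the error for a drifting sensor. It shows that the failure needs no contrived schedule.
\end{itemize}

\subsection{Outline}
Section \ref{sec:alg} gives the algorithm and the theorems. Section \ref{sec:bounds} contains the covariance and moment estimates, which are used in Section \ref{sec:proofs} to prove the first two theorems. Section \ref{sec:drift} treats the drifting sensor, and Section \ref{sec:conc} concludes.

\section{DEKI with an arbitrary schedule}\label{sec:alg}

We study the iteration with unperturbed observations analyzed in \cite{WCT}. A fixed Tikhonov term would bias the limit, so we set it to zero. For $j=1,\dots,J$,
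\begin{equation}\label{eq:deki}
z_t^{(j)}=z_{t-1}^{(j)}-hC_{t-1}S_t^\top\big(S_tz_{t-1}^{(j)}-u_t\big),
\end{equation}
where
\[
\bar z_t=\frac1J\sum_jz_t^{(j)},\qquad C_t=\frac1J\sum_j(z_t^{(j)}-\bar z_t)(z_t^{(j)}-\bar z_t)^\top .
\]
Write $r_t=\bar z_t-z_\ast$. The worst error at information level $\lambda$ is
\[
\mathcal R(\lambda)=\sup\big\{\E|r_t|^2:\ t\ge1,\ (S_s)\text{ a deterministic schedule with }\lambda_t\ge\lambda\big\}.
\]

\subsection{Main results}

\begin{thm}[worst-case error]\label{thm:1}
For every dictionary and every $\lambda\ge1$,
\begin{equation}\label{eq:risk}
\mathcal R(\lambda)\asymp\frac{\log(2\lambda/\delta)}{\lambda},
\end{equation}
both sides being infinite if $\delta=0$. Moreover, if $\delta>0$, every deterministic schedule satisfies
\begin{equation}\label{eq:resol}
\sup_{t\ge0}\E\big[r_t^\top(C_t+\varepsilon I)^{-1}r_t\big]\lesssim\log\frac{2}{\varepsilon\delta},\qquad 0<\varepsilon\le1 .
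\end{equation}
\end{thm}

The bound \eqref{eq:resol} does not need $\lambda_t$ to be large. It says that, at resolution $\varepsilon$, the ensemble never understates its squared error by more than a logarithmic factor.

\begin{thm}[dichotomy]\label{thm:2}
\leavevmode
\begin{itemize}
\item[(i)] Suppose that $\D$ has finitely many directions, and take any schedule, adaptive or not. Almost surely, all particles converge to $z_\ast$ if and only if $\lambda_t\to\infty$, and in that case
\[
|r_t|^2=O\Big(\frac{\log\lambda_t\,\log\log\log\lambda_t}{\lambda_t}\Big).
\]
\item[(ii)] Suppose that $\D$ has infinitely many directions. Then there is a deterministic schedule with $\lambda_t\to\infty$ and $\limsup_t|\bar z_t|=\infty$ almost surely. After a deterministic permutation of the same pairs $(S_t,u_t)$, all particles converge to $z_\ast$ almost surely.
\end{itemize}
\end{thm}

Without any condition on $\D$, deterministic schedules satisfy $\E|r_t|^2\lesssim\log(2+t)/(1+\lambda_t)$; see \eqref{eq:general}. So $\lambda_t/\log t\to\infty$ suffices for convergence in mean square. The next result shows that this bound is attained.

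\begin{thm}[drifting sensor]\label{thm:3}
Let $d=2$, $p=1$, $\Gamma=\sigma^2$, $\kappa>0$, and
\[
S_t=(1,\rho_t),\qquad \rho_t=t^{-1/2}(1+\log t)^{(\kappa-1)/2}.
\]
Then $\lambda_t\sim(\log t)^\kappa/\kappa$ and, in distribution,
\[
\sqrt{\frac{\lambda_t}{\log t}}\;r_t\longrightarrow\mathcal N\Big(0,\frac{\sigma^2}8\diag(0,1)\Big).
\]
\end{thm}

For $S_t=(1,t^{-1/2})$, the error in the second coordinate therefore has limiting variance $\sigma^2/8$, regardless of the step size and the initial ensemble. For $\kappa<1$, $|r_t|\to\infty$ in probability. Least squares is strongly consistent in both cases.

\begin{remark}
The mechanism is as follows. After $n$ uses of one sensor, the mean is about $\sqrt{\log n}$ ensemble widths from the truth. This is the classical behavior of stochastic approximation at the critical gain $1/(2n)$ \cite{MR}. It is harmless in the observed direction, where the ensemble is narrow. A nearly parallel sensor, however, can move this normalized error to a direction in which the ensemble is still wide. The upper bounds show that no schedule can repeat such moves to gain more than $\log(1/\delta)$.
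\end{remark}

\begin{remark}
If $\D$ is a multiple of a set of integer vectors of length at most $M$, then $\delta\ge M^{-d}$, because $\dist(a,F)^2$ is proportional to a ratio of integer Gram determinants. The price of an arbitrary order is then at most linear in the number of bits used to describe a sensor.
\end{remark}

\section{Ensemble collapse and moment bounds}\label{sec:bounds}

We first express the error in coordinates that move with the ensemble. This uses the fact that residuals and deviations obey the same linear recursion, as in \cite{SS,BW}. Set
\[
X_0=C_0^{1/2},\qquad B_t=hX_{t-1}^\top A_tX_{t-1},\qquad X_t=X_{t-1}(I-B_t),
\]
and $P_t=C_t^{-1}$, $\xi_t=X_t^{-1}r_t$. The matrices $B_t,X_t,P_t$ are $\F_{t-1}$-measurable.

\begin{lem}[ensemble collapse]\label{lem:collapse}
We have $0\preceq B_t\preceq I/2$, $C_t=X_tX_t^\top$, and
\begin{gather}
2hA_t\preceq P_t-P_{t-1}\preceq6hA_t,\qquad P_t\preceq4P_{t-1},\label{eq:P}\\
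\xi_t=\xi_{t-1}+m_t,\qquad m_t=h(I-B_t)^{-1}X_{t-1}^\top S_t^\top w_t.\label{eq:xi}
\end{gather}
The matrices $R_t=(I-hA_tC_{t-1})^{-1}$ and $\tilde R_t=(I-hS_tC_{t-1}S_t^\top)^{-1}$ have norm at most $2$, and
\begin{align}
P_t-P_{t-1}&=h(R_t+R_t^2)A_t,\label{eq:id1}\\
X_{t-1}^{-\top}X_t^{-1}&=P_{t-1}+hR_tA_t,\label{eq:id2}\\
X_t^{-\top}m_t&=hS_t^\top\tilde R_t^2w_t.\label{eq:id3}
\end{align}
\end{lem}

\begin{proof}
At step $t$, the deviations $z^{(j)}-\bar z$ are multiplied by $I-hC_{t-1}A_t$, and
\[
r_t=(I-hC_{t-1}A_t)r_{t-1}+hC_{t-1}S_t^\top w_t.
\]
Suppose that $C_{t-1}=X_{t-1}X_{t-1}^\top\preceq C_0$. Assumption \ref{ass:2} gives $h\|C_{t-1}\|\|A_t\|\le1/2$, which bounds $B_t$, $R_t$ and $\tilde R_t$. Since $(I-hC_{t-1}A_t)X_{t-1}=X_t$, we obtain $C_t=X_tX_t^\top\preceq C_0$ and \eqref{eq:xi}. Next, $P_t=X_{t-1}^{-\top}(I-B_t)^{-2}X_{t-1}^{-1}$, and $2x\le(1-x)^{-2}-1\le6x$ on $[0,1/2]$. This gives \eqref{eq:P}. The last three identities follow from
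\[
X_{t-1}^{-\top}(I-B_t)^{-1}X_{t-1}^\top=R_t,\qquad B_tX_{t-1}^{-1}=hX_{t-1}^\top A_t,\qquad R_tS_t^\top=S_t^\top\tilde R_t,
\]
together with $(1-x)^{-2}-1=x\big((1-x)^{-1}+(1-x)^{-2}\big)$.
\end{proof}

In particular,
\begin{equation}\label{eq:C}
\|C_t\|\asymp(1+\lambda_t)^{-1}.
\end{equation}

Now fix a flat $F$, with orthogonal projection $\Pi_F$. We measure how much has been observed outside $F$, and how well $F$ itself is known, by
\[
N_F(t)=2+\sum_{s\le t}\ \sum_{\substack{a\text{ a row of }S_s\\ a\notin F}}|a|^2,\qquad
\Lambda_F(t)=\min\{x^\top P_tx:\ |\Pi_Fx|=1\}.
\]
Rows are counted with multiplicity, and $\Lambda_{\{0\}}=\infty$. Both quantities are nondecreasing in $t$. Sensors in $F$ annihilate $F^\perp$, so by \eqref{eq:id1},
\begin{equation}\label{eq:weak}
|A_tv|\le\big(N_F(t)-N_F(t-1)\big)|v|,\qquad |P_tv|\lesssim N_F(t)|v|,\qquad v\in F^\perp .
\end{equation}

Decompose $r_t=x_t^F+y_t^F$, where $x_t^F$ is the projection of $r_t$ onto $F^\perp$ in the inner product defined by $P_t$. Let $\pi_t$ be the Euclidean projection onto $X_t^{-1}F^\perp$, and put
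\[
\eta_t^F=\pi_t\xi_t=X_t^{-1}x_t^F,\qquad Y_0^F=0,\qquad Y_t^F=\pi_t(Y_{t-1}^F+m_t).
\]
Thus $|\eta_t^F|^2=(x_t^F)^\top P_tx_t^F$, and $|\eta_t^F|\le|\eta_t^G|$ for $G\subseteq F$. The process $Y^F$ is the part of $\eta^F$ produced directly by the noise. For $x\ge2$, let $\psi_\ast(x)=\log x\cdot\log\log\log(16+x)$.

\begin{lem}[moment bounds]\label{lem:moment}
For a deterministic schedule, $\E|Y_t^F|^2\lesssim\log N_F(t)$. For any schedule, $\sup_t|Y_t^F|^2/\psi_\ast(N_F(t))<\infty$ almost surely.
\end{lem}

\begin{proof}
We may assume $F\ne\R^d$. Let the columns of $U$ be an orthonormal basis of $F^\perp$, and set $\tilde P_s=U^\top P_sU$. By \eqref{eq:id3},
\[
|\pi_sm_s|=|\tilde P_s^{-1/2}U^\top X_s^{-\top}m_s|=h|\tilde P_s^{-1/2}U^\top S_s^\top\tilde R_s^2w_s|.
\]
We use \eqref{eq:P} and then $1-x\le-\log x$, which is the log-determinant argument of \cite{LW}:
\[
\E\big[|\pi_sm_s|^2\mid\F_{s-1}\big]\lesssim\tr\big(\tilde P_s^{-1}(\tilde P_s-\tilde P_{s-1})\big)\le\log\frac{\det\tilde P_s}{\det\tilde P_{s-1}}.
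\]
Let $Q_t$ be the sum of the left-hand sides over $s\le t$. By \eqref{eq:weak}, $Q_t\lesssim\log N_F(t)$. Given $\F_{s-1}$, the vector $\pi_sm_s$ is centered Gaussian, and $\pi_s$ is a known contraction. Hence $\E|Y_t^F|^2\le\E Q_t$, which proves the first claim.

For the second claim, let $\Phi_\theta(y)$ be the average of $\exp(\theta\,\nu^\top y)$ over unit vectors $\nu$, where $\theta>0$. It is a nondecreasing function of $|y|$, and $\Phi_\theta(y)\ge c\exp(\theta|y|/2)$. The Gaussian moment generating function shows that
\[
M_t(\theta)=\Phi_\theta(Y_t^F)\exp(-\theta^2Q_t/2)
\]
is a nonnegative supermartingale with $M_0(\theta)=1$. Take $\theta_k=(2^{-k}\log k)^{1/2}$ for $k\ge2$. The maximal inequality gives $\mathbb P(\sup_tM_t(\theta_k)>k^2)\le k^{-2}$. By Borel--Cantelli, there is an almost surely finite $Z$ with $\sup_tM_t(\theta_k)\le Zk^2$ for all $k\ge2$. Whenever $Q_t\le2^k$, it follows that
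\[
|Y_t^F|\le\theta_k2^k+2\theta_k^{-1}\log(Zk^2/c)\le Z'(2^k\log k)^{1/2},
\]
with a finite $Z'$ independent of $t$ and $k$. Choose $k$ with $2^k\ge Q_t$ and $2^k\asymp\log N_F(t)$.
\end{proof}

For $F=\{0\}$ we have $\xi_t=\xi_0+Y_t^F$ and $N_F(t)\lesssim2+t$. Therefore
\begin{equation}\label{eq:general}
\E[r_t^\top P_tr_t]\lesssim\log(2+t),\qquad r_t^\top P_tr_t=O(\psi_\ast(t))\quad\text{almost surely},
\end{equation}
the first bound holding for deterministic schedules.

The next lemma controls the error passed from $F$ to $F^\perp$. The transfer occurs only when a sensor outside $F$ is used, and it is proportional to the \emph{Euclidean} error in $F$.

\begin{lem}[transfer of error]\label{lem:transfer}
For all $t\ge0$,
\begin{equation}\label{eq:y}
|y_t^F|\lesssim N_F(t)\,|\Pi_Fr_t| .
\end{equation}
For $0\le\tau\le t$,
\begin{equation}\label{eq:transfer}
\begin{split}
|\eta_t^F|\le{}&|\eta_\tau^F|+|Y_\tau^F|+|Y_t^F|\\
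&+cN_F(t)\sum_{s=\tau+1}^t\big(N_F(s)-N_F(s-1)\big)|\Pi_Fr_{s-1}| .
\end{split}
\end{equation}
\end{lem}

\begin{proof}
Write $y_t^F=\Pi_Fr_t+v$ with $v\in F^\perp$. Since $v^\top P_ty_t^F=0$, \eqref{eq:weak} gives
\[
|v|^2\lesssim v^\top P_tv=-(P_tv)^\top\Pi_Fr_t\lesssim N_F(t)|v||\Pi_Fr_t|,
\]
and \eqref{eq:y} follows. Next, $\xi_{s-1}=\eta_{s-1}^F+X_{s-1}^{-1}y_{s-1}^F$, so
\[
\eta_s^F-Y_s^F=\pi_s(\eta_{s-1}^F-Y_{s-1}^F)+\pi_sX_{s-1}^{-1}y_{s-1}^F .
\]
For $v\in F^\perp$, we have $(y_{s-1}^F)^\top P_{s-1}v=0$. Thus \eqref{eq:id2} gives
\[
\langle X_s^{-1}v,X_{s-1}^{-1}y_{s-1}^F\rangle=h(y_{s-1}^F)^\top R_sA_sv .
\]
Take the supremum over $v\in F^\perp$ with $|X_s^{-1}v|=1$. Such vectors satisfy $|v|\le\|C_0\|^{1/2}$, so \eqref{eq:weak} yields
\[
|\pi_sX_{s-1}^{-1}y_{s-1}^F|\lesssim\big(N_F(s)-N_F(s-1)\big)|y_{s-1}^F| .
\]
Insert \eqref{eq:y} and sum over $s$, using that $\pi_s$ is a contraction.
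\end{proof}

\section{Convergence analysis and proofs of the main results}\label{sec:proofs}

\subsection{Upper bounds}
In this subsection $\delta>0$, so there are finitely many flats. We look for a flat that is known far more precisely than anything outside it. Such a separation of scales is familiar from weighted least squares \cite{St} and from the layered method of Vavasis and Ye \cite{VY}. The additional difficulty here is that $r_t$ depends on the whole history of the weights.

\begin{lem}[choice of a flat]\label{lem:flat}
Let $F$ be a flat and $t\ge0$.
\begin{itemize}
\item[(i)] If $F\ne\{0\}$, there is a flat $G\subsetneq F$ with $N_G(t)\le N_F(t)+c\delta^{-2}\Lambda_F(t)$.
\item[(ii)] For every $\mu\ge1$, there is a flat $G\subseteq F$ with
\[
\Lambda_G(t)\ge\mu N_G(t)^2,\qquad N_G(t)\le(\mu N_F(t)/\delta)^{c}.
\]
\end{itemize}
\end{lem}

\begin{proof}
(i) Choose $x$ with $|\Pi_Fx|=1$ and $x^\top P_tx=\Lambda_F(t)$. Let $G$ be the span of the sensors $a\in F$ with $|a^\top x|<\delta|a|/d$. Suppose that $G=F$. Then $F$ has a basis $(b_i)$ consisting of such sensors, normalized to length one. Its dual basis in $F$ satisfies
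\[
|b_i^\ast|=\dist\big(b_i,\operatorname{span}(b_j)_{j\ne i}\big)^{-1}\le\delta^{-1}.
\]
Hence $\Pi_Fx=\sum_i(b_i^\top x)b_i^\ast$ has norm less than one, a contradiction. So $G\subsetneq F$. Each sensor $a\in F\setminus G$ satisfies $|a|^2\le d^2\delta^{-2}(a^\top x)^2$. Summing over the rows used so far and applying \eqref{eq:P},
\[
N_G(t)-N_F(t)\le d^2\delta^{-2}x^\top V_tx\le\frac{d^2}{2h\delta^2}\Lambda_F(t).
\]

(ii) Start from $G=F$, and pass to the smaller flat given by (i) as long as $\Lambda_G(t)<\mu N_G(t)^2$. Since $\Lambda_{\{0\}}=\infty$, this stops after at most $d$ steps. Each step replaces $N_G(t)$ by at most $N_G(t)+c\delta^{-2}\mu N_G(t)^2$. It therefore raises $\mu N_G(t)/\delta\ge2$ to at most a fixed power.
\end{proof}

We prove the mean square and almost sure bounds together, in one of two settings.
\begin{itemize}
\item[(A)] The schedule is deterministic, $\nn{\cdot}=(\E|\cdot|^2)^{1/2}$, and $\psi=\log$.
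\item[(B)] The schedule is arbitrary, and we fix a sample path on which the almost sure bound of Lemma \ref{lem:moment} holds for every flat. Here $\nn{\cdot}=|\cdot|$ and $\psi=\psi_\ast$.
\end{itemize}
In both settings $N_F$ and $\Lambda_F$ are fixed sequences of numbers, and there is $Z\ge1$ such that
\begin{equation}\label{eq:Z}
\nn{Y_t^F}^2\le Z\psi(N_F(t))\qquad\text{for all }F,t.
\end{equation}
In (A) we have $Z\lesssim1$. In both cases $\psi$ is positive and increasing on $[2,\infty)$, and
\begin{equation}\label{eq:psi}
\psi(x^2)\lesssim\psi(x),\qquad \psi(y)/y\lesssim\psi(x)/x\qquad(y\ge x\ge2).
\end{equation}
The first property lets us drop fixed powers and constant factors inside $\psi$.

\begin{prop}\label{prop:main}
For every flat $F$ and every $t\ge0$,
\begin{align}
\nn{\Pi_Fr_t}^2&\lesssim Z\psi(\ell/\delta)/\ell\qquad\text{whenever }N_F(t)\le\ell\le\Lambda_F(t),\label{eq:a}\\
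\nn{\eta_t^F}^2&\lesssim Z\psi(N_F(t)/\delta).\label{eq:b}
\end{align}
Consequently, for all $t\ge0$ and $\varepsilon\in(0,1]$,
\begin{equation}\label{eq:final}
\nn{(C_t+\varepsilon I)^{-1/2}r_t}^2\lesssim Z\psi\big(2/(\varepsilon\delta)\big).
\end{equation}
\end{prop}

\begin{proof}
Suppose first that a flat $G$ satisfies \eqref{eq:a} and \eqref{eq:b}, and that $\Lambda_G(t)\ge\mu N_G(t)^2$ for some $\mu\ge1$. Using \eqref{eq:y} and \eqref{eq:a} with $\ell=\mu N_G(t)^2$, we get
\begin{equation}\label{eq:c}
\nn{\eta_t^G}^2+\mu\nn{y_t^G}^2\lesssim Z\psi(\mu N_G(t)/\delta).
\end{equation}

We prove \eqref{eq:a} and \eqref{eq:b} by induction on $\dim F$. There are at most $d$ steps, so the constants stay of the permitted form. For $F=\{0\}$, \eqref{eq:a} is trivial and \eqref{eq:b} follows from $\eta_t^F=\xi_0+Y_t^F$. Now let $F\ne\{0\}$, and assume both bounds for all smaller flats and all times.

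\emph{Proof of \eqref{eq:a}.} Put $\mu=\Lambda_F(t)$. We may assume $\mu\ge N_F(t)$, as otherwise there is nothing to prove. Take $G$ from Lemma \ref{lem:flat}(ii). Since $\Lambda_F(t)<\mu N_F(t)^2$, we have $G\ne F$. Also $N_G(t)\le(\mu^2/\delta)^c$. The definition of $\Lambda_F$ gives $\mu|\Pi_Fx_t^G|^2\le|\eta_t^G|^2$. Hence, by \eqref{eq:c},
\[
\mu\nn{\Pi_Fr_t}^2\le2\nn{\eta_t^G}^2+2\mu\nn{y_t^G}^2\lesssim Z\psi(\mu/\delta).
\]
This is \eqref{eq:a} for $\ell=\mu$. Smaller values of $\ell$ follow from \eqref{eq:psi}.

\emph{Proof of \eqref{eq:b}.} Put $n=N_F(t)$. Let $\tau$ be the first time $s\le t$ with $\Lambda_F(s)\ge n^4$, and let $\tau=t$ if there is none. By \eqref{eq:P},
\[
\Lambda_F(\tau)\le\max(4n^4,\|P_0\|).
\]
Lemma \ref{lem:flat}(i) at time $\tau$ gives $G\subsetneq F$ with $N_G(\tau)\lesssim n^4/\delta^2$. By the induction hypothesis,
\[
\nn{\eta_\tau^F}^2\le\nn{\eta_\tau^G}^2\lesssim Z\psi(n/\delta).
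\]
For $\tau\le s<t$ we have $N_F(s)\le n^4\le\Lambda_F(s)$. So \eqref{eq:a}, just proved for $F$, gives
\[
\nn{\Pi_Fr_s}\lesssim n^{-2}\big(Z\psi(n/\delta)\big)^{1/2}.
\]
Apply $\nn{\cdot}$ to \eqref{eq:transfer}. The coefficients of the terms $|\Pi_Fr_{s-1}|$ sum to at most $cn^2$, and the two noise terms are bounded by \eqref{eq:Z}. This proves \eqref{eq:b} and completes the induction.

Finally, apply Lemma \ref{lem:flat}(ii) with $F=\R^d$, for which $N_F=2$, and with $\mu=1/\varepsilon$. The matrix $(C_t+\varepsilon I)^{-1}$ is bounded above both by $P_t$ and by $\mu I$. Therefore
\[
r_t^\top(C_t+\varepsilon I)^{-1}r_t\le2|\eta_t^G|^2+2\mu|y_t^G|^2,
\]
and \eqref{eq:c} gives \eqref{eq:final}.
\end{proof}

\subsection{Lower bound}
We now allow $\delta=0$. To \emph{use} a sensor will mean to set all $p$ rows of $S_t$ equal to it.

\begin{lem}\label{lem:lower}
Let $H$ be a flat of dimension $d-1$ with unit normal $v$. Let $a\in\D\setminus H$ and $\vartheta=|a^\top v|/|a|$. For every $\lambda\ge1$ there are a deterministic schedule and a time $T$ such that
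\[
\lambda_T\ge\lambda,\qquad \Var(v^\top r_T)\gtrsim\frac{\log(2\lambda/\vartheta)}{\lambda}.
\]
The schedule, the time and the constant do not depend on $r_0$.
\end{lem}

\begin{proof}
By \eqref{eq:xi}, the variance does not depend on $r_0$, so we take $r_0=0$. Let $b=\sqrt p\,a$. Let $n$ be the least integer with $L:=n(b^\top v)^2>\lambda$. Since $|b|\lesssim1$, we have $L\asymp\lambda$. The schedule uses $a$ for $n$ steps and then cycles through sensors forming a basis of $H$.

\emph{First phase.} For $t\le n$ we have $A_t=bb^\top$ and $S_t^\top w_t=\omega_tb$, where the $\omega_t$ are i.i.d.\ centered Gaussians of variance $\sigma^2\ge\lambda_{\min}(\Gamma)$. Put $\gamma=b^\top C_0b$ and $\nu=X_0^\top b/\sqrt\gamma$. By induction,
\[
B_t=\beta_t\nu\nu^\top,\qquad X_t^\top b=q_t\sqrt\gamma\,\nu,\qquad\text{where}\quad \beta_t=h\gamma q_{t-1}^2,\quad q_t=\prod_{s\le t}(1-\beta_s).
\]
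Thus $m_t$ is a multiple of $\nu$ whose coefficient has variance
\[
h\sigma^2\beta_t(1-\beta_t)^{-2}\ge-h\sigma^2\log(1-\beta_t).
\]
Moreover $q_t^{-2}-q_{t-1}^{-2}\ge2h\gamma$, so $q_n^{-2}\ge1+2h\gamma n$. We have $P_nr_n=X_n^{-\top}\xi_n$ and $X_n^{-\top}\nu=b/(q_n\sqrt\gamma)$. Hence
\[
\Var(v^\top P_nr_n)\ge\frac{(b^\top v)^2}{\gamma q_n^2}\,h\sigma^2\log\frac1{q_n}\ge h^2\sigma^2L\log(1+2h\gamma n).
\]
Since $\gamma n\ge\lambda_{\min}(C_0)L/\vartheta^2$, we conclude, using \eqref{eq:P} for the second bound, that
\begin{equation}\label{eq:phase1}
\Var(v^\top P_nr_n)\gtrsim\lambda\log(2\lambda/\vartheta),\qquad v^\top P_nv\le\|P_0\|+6hL\lesssim\lambda .
\end{equation}

\emph{Second phase.} For $t>n$ we have $S_tv=0$. By \eqref{eq:id1}--\eqref{eq:id3}, the quantities $P_tv$, $X_t^{-1}v$ and $v^\top P_tr_t=\langle X_t^{-1}v,\xi_t\rangle$ no longer change. Therefore
\[
(v^\top P_nv)\,v^\top r_t=v^\top P_nr_n-(P_nv)^\top\Pi_Hr_t .
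\]
Also $V_t\succeq k_t\Pi_H$, where $k_t$ grows linearly in $t$. By \eqref{eq:P} and \eqref{eq:general}, $\E|\Pi_Hr_t|^2\to0$. With \eqref{eq:phase1}, this proves the variance bound for all large $T$.

It remains to check the information level. Let $x_t$ be a unit eigenvector of $V_t$ for $\lambda_t$. Since $\lambda_t\le v^\top V_tv=L$, we have $|\Pi_Hx_t|^2\le L/k_t\to0$. Hence $\lambda_t\ge n(b^\top x_t)^2\to L>\lambda$.
\end{proof}

In the definition of $\delta$ it suffices to consider flats of dimension $d-1$. Indeed, extend a basis of $F$, together with $a$, to a basis of $\R^d$ made of sensors. Removing $a$ leaves a basis of a flat $H\supseteq F$ with $a\notin H$. So Lemma \ref{lem:lower} applies with $\vartheta$ arbitrarily close to $\delta$.

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{thm:1}]
The bound \eqref{eq:resol} is \eqref{eq:final} in setting (A). If $\lambda_t\ge\lambda\ge1$, take $\varepsilon=1/\lambda$. Then $\|C_t+\varepsilon I\|\lesssim1/\lambda$ by \eqref{eq:C}, which gives the upper bound in \eqref{eq:risk}. The lower bound follows from Lemma \ref{lem:lower} on letting $\vartheta$ tend to $\delta$.
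\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
We use the identity
\[
\frac1J\sum_j|z_t^{(j)}-z_\ast|^2=|r_t|^2+\tr C_t.
\]

(i) If the particles converge to $z_\ast$, then $\lambda_t\to\infty$ by \eqref{eq:C}. Conversely, suppose that $\lambda_t\to\infty$ on a path as in (B). Then $C_t\to0$, and \eqref{eq:final} with $\varepsilon=1/\lambda_t$ gives $|r_t|^2\lesssim Z\psi_\ast(2\lambda_t/\delta)/\lambda_t$ for large $t$. This is the stated rate.

(ii) Here $\delta=0$. Fix a basis $b_1,\dots,b_d$ of sensors. We build the schedule in stages $k=1,2,\dots$. Stage $k$ begins by using each $b_i$ once, which ensures that $\lambda_t\to\infty$. Let $t_k$ be the time reached. The matrix $C_{t_k}$ is deterministic and $0\prec C_{t_k}\preceq C_0$. So, conditionally on the past, the restarted iteration satisfies Assumption \ref{ass:2}. Apply Lemma \ref{lem:lower} to it with $\lambda=1$ and with $\vartheta$ sufficiently small. This extends the schedule to a time $T_k$ at which the projection of $r_{T_k}$ on some unit vector is conditionally Gaussian with variance at least $k^6$. Hence $\mathbb P(|r_{T_k}|\le k)\le k^{-2}$. By Borel--Cantelli, $|r_{T_k}|\to\infty$ almost surely.

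For $i=1,\dots,d$, let $\mathcal T_i$ be the set of times at which $b_i$ is used at the beginning of a stage. Let $\mathcal T_0$ contain all other times. These $d+1$ sets are infinite. Reorder the data by taking the next element of each set in turn. The reordered noise is still i.i.d., and now $\liminf_t\lambda_t/t>0$. By \eqref{eq:C} and \eqref{eq:general}, $C_t\to0$ and $|r_t|^2=O(\psi_\ast(t)/t)$ almost surely.
\end{proof}

\section{An explicit example: the drifting sensor}\label{sec:drift}

In this example the sensor comes to rest in parameter space, but it rotates forever in the coordinates of the ensemble. The noise is then shared equally between the well observed and the poorly observed direction.

\begin{proof}[Proof of Theorem \ref{thm:3}]
\emph{Covariance.} Write $a_t=(1,\rho_t)^\top$, $W_t=\sum_{s\le t}\rho_s^2$ and $D_t=\diag(\sqrt t,\sqrt{W_t})$. We have
\[
W_t\sim\frac{(\log t)^\kappa}\kappa,\qquad \frac{t\rho_t^2}{W_t}\sim\frac\kappa{\log t},\qquad \sum_{s\le t}\rho_s\sim2t\rho_t,\qquad \rho_{t+1}-\rho_t\sim-\frac{\rho_t}{2t}.
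\]
Hence $D_t^{-1}V_tD_t^{-1}\to I$, $\lambda_t\sim W_t$ and $\sqrt t\,D_t^{-1}a_t\to(1,0)^\top$. By \eqref{eq:P}, $\beta_t:=ha_t^\top C_{t-1}a_t\to0$. Then \eqref{eq:id1} reads $P_t-P_{t-1}=(2h+o(1))a_ta_t^\top$. Since $\lambda_t\to\infty$, it follows that $D_t^{-1}P_tD_t^{-1}\to2hI$. Consequently
\begin{equation}\label{eq:asym}
\beta_t\sim\frac1{2t},\qquad \det X_t\sim\frac1{2h\sqrt{tW_t}},\qquad W_tC_t\to\frac1{2h}\diag(0,1),
\end{equation}
where we used that $\det X_t>0$. In addition, each of $a_t^\top C_ta_t$, $a_t^\top C_ta_{t+1}$ and $a_{t+1}^\top C_ta_{t+1}$ is asymptotic to $1/(2ht)$.

\emph{Rotation.} Let $\nu_t=(\cos\phi_t,\sin\phi_t)^\top$ be the normalization of $X_{t-1}^\top a_t$. Since $X_t^\top a_t=(1-\beta_t)X_{t-1}^\top a_t$, the vectors $\nu_t$ and $\nu_{t+1}$ are the normalizations of $X_t^\top a_t$ and $X_t^\top a_{t+1}$. Thus $\nu_t^\top\nu_{t+1}\to1$, and we may choose the angles so that $\phi_{t+1}-\phi_t\to0$. Taking the determinant of these two vectors,
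\[
\sin(\phi_{t+1}-\phi_t)=\frac{(\rho_{t+1}-\rho_t)\det X_t}{|X_t^\top a_t|\,|X_t^\top a_{t+1}|}\sim-\frac{\sqrt\kappa}{2t\sqrt{\log t}}.
\]
This implies
\[
\frac{e^{2i\phi_s}}{s}=i\sqrt{\frac{\log s}\kappa}\,\big(e^{2i\phi_{s+1}}-e^{2i\phi_s}\big)+o(1/s).
\]
By summation by parts, the first terms on the right sum to $O(\sqrt{\log t})$ over $s\le t$. Hence $\sum_{s\le t}s^{-1}e^{2i\phi_s}=o(\log t)$.

\emph{Limit law.} The entries of $\nu_s\nu_s^\top-I/2$ are fixed multiples of $\cos2\phi_s$ and $\sin2\phi_s$. So \eqref{eq:xi} and \eqref{eq:asym} give
\[
\Cov(\xi_t)=h\sigma^2\sum_{s\le t}\frac{\beta_s}{(1-\beta_s)^2}\nu_s\nu_s^\top=\frac{h\sigma^2}4\log t\,\big(I+o(1)\big).
\]
The vector $r_t=X_t\xi_t$ is Gaussian with mean $X_t\xi_0=O(W_t^{-1/2})$. By \eqref{eq:asym},
\[
\frac{W_t}{\log t}\Cov(r_t)=\frac{h\sigma^2}4W_tC_t+o(1)\longrightarrow\frac{\sigma^2}8\diag(0,1).
\]
Since $\lambda_t\sim W_t$, the theorem follows.
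\end{proof}

\section{Conclusion}\label{sec:conc}

We have characterized the dictionaries for which DEKI recovers the ground truth under every schedule with $\lambda_t\to\infty$. In the Darcy problem of Example \ref{ex:darcy}, an experimenter may choose among finitely many sites by any rule with this property. If all sites are allowed, the same freedom can make the method diverge. Over deterministic schedules, the worst-case loss relative to the least squares rate $1/\lambda$ is a factor of order $\log(2\lambda/\delta)$.

Several questions are not settled here.
\begin{itemize}
\item Our constants are uniform over dictionaries, but the induction makes them grow quickly with $d$. We do not know whether polynomial dependence is possible.
\item For $p>1$, the lower bounds use operators with repeated rows. A classification of families of whole matrices, whose rows cannot be recombined, remains open.
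\item We require $C_0\succ0$, and hence $J>d$, and we do not perturb the observations. Small ensembles, perturbed observations and nonlinear operators need further ideas.
\end{itemize}

\end{document}
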